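\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\title{Entropy and Sample Complexity of Compositional Function Priors\\ for Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ct}{\mathsf{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Mm}{\mathfrak{M}}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\begin{document}
\maketitle

\begin{abstract}
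We determine the statistical complexity of the compositional prior $f(x)=g(Ax+\Delta h(x))$ separately for each distribution of the inputs. Here $A\in\R^{k\times d}$, and $g$ and $\Delta h$ range over Sobolev balls. Hammond bounded the entropy of this class, uniformly over designs, by an intrinsic term plus an ambient term, and left minimax lower bounds open. We replace the two terms by truncated $k$- and $d$-dimensional Hausdorff contents of the design. The new bound implies the old one, is polynomially smaller on thin designs, and is sharp up to logarithms for \emph{every} design. The same quantity determines the minimax risk up to logarithms, and a single estimator attains it without knowing the design. The outer function need not be Lipschitz: its smoothness may be arbitrarily close to the necessary threshold $k/2$. Finally, for targets that factor through the nearest-point projection onto an unknown manifold, we remove the ambient dimension from the exponents of Hammond's risk bound and give matching bounds in the curvature and the tube radius.
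\end{abstract}

\section{Introduction}

A regression problem in $\R^d$ can be easy for two reasons. The target may depend on few features, or the inputs may occupy little of the space. Compositional priors are built to exploit the first kind of structure, and they are usually applied to data that also have the second. This raises the question:
\begin{quote}
\emph{For a given distribution of the inputs, how large is a compositional prior?}
\end{quote}

We study the class $\F$ introduced by Hammond \cite{H}, whose members are
\[
f(x)=g(Ax+\Delta h(x)),\qquad
\norm{A}_F\le B_A,\quad \norm{g}_{W^{s_g,2}}\le B_g,\quad \norm{\Delta h}_{W^{s_h,2}}\le\eps .
\]
For $s_g>k/2+1$, $s_h>d/2$ and fixed $B_A,B_g$, the main theorem of \cite{H} states that
\begin{equation}\label{eq:old}
\log N(\delta,\F,L^2(P))\ \lesssim\ \log(1/\delta)+\delta^{-k/s_g}+(\eps/\delta)^{d/s_h}
\end{equation}
for every design $P$ on a bounded set. A risk bound for data near a manifold follows from it. The right side of \eqref{eq:old} does not depend on $P$, so that risk bound contains a $d$-dimensional rate however thin the data are.

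We identify the quantity that should stand on the right side. At each scale $t$, cover part of the design by cubes of side $\ell\ge t$. Pay $(\ell/t)^j$ for each cube, and pay a scale-dependent price for the mass left uncovered. Add the cheapest costs over all scales, once with $j=k$ for the outer function and once with $j=d$ for the correction. The total, $\D_P(\delta)$, satisfies
\[
\frac{\D_P(\delta)}{\log^2(1/\delta)}\ \lesssim\ \log N(\delta,\F,L^2(P))\ \lesssim\ \D_P(\delta)
\qquad\text{for every }P
\]
in the smoothness range of \eqref{eq:old}. No density, dimension or doubling condition is imposed on $P$.

The difficulty is that $g$ acts on the image of $P$ under an unknown nonlinear map. We show that the $k$-dimensional content limits how far any admissible map can spread the design, apart from a contribution already charged to the correction. Conversely, a random linear map nearly reaches this limit (Proposition \ref{prop:image}). This gives the entropy (Theorem \ref{thm:entropy}) and the minimax risk (Theorem \ref{thm:risk}).

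\paragraph{Why this matters.}
A worst-case bound cannot say whether a nonlinear correction is affordable on the data at hand. The quantity $\D_P$ does, and for an empirical measure it is computed from the unlabeled inputs by a recursion over dyadic cubes.

\paragraph{Contributions.}
\begin{itemize}
\item We replace \eqref{eq:old} by a bound that is never worse and is sharp up to logarithms for each design. It extends to non-Lipschitz outer functions with $k/2<s_g<k/2+1$.
\item We determine the minimax risk for each design up to logarithms. This answers the question on lower bounds left open in \cite{H}.
\item For designs spread over a neighborhood of an $m$-dimensional set, we evaluate the entropy up to constants. This also improves the risk bound of \cite{H} over its entire atlas class.
\item For the geometric targets of \cite{H}, we replace the ambient rate $n^{-2s_h/(2s_h+d)}$ by $n^{-2s_h/(2s_h+k)}$, drop the requirement $s_h>d/2$, and prove a matching lower bound (Theorem \ref{thm:proj}).
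\end{itemize}

\paragraph{Relation to prior work.}
Worst-case rates for compositions of H\"older functions are known up to logarithms \cite{BB,SH}, and there is an extensive theory of a single Sobolev ball under a general measure \cite{BS,Tr,KN}. We know of no earlier two-sided result for a compositional class under an arbitrary design, even in the multi-index case $\eps=0$. The proofs combine the adaptive partitions of Birman and Solomjak \cite{BS} with Frostman's lemma and Kaufman's method for projections \cite{Ka,Ma}. Section \ref{sec:related} gives a fuller comparison.

\section{Function priors and the content of a design}

\begin{assumption}[Domain and radii]\label{as:domain}
We have $1\le k<d$ and $0\le\eps\le1$. The design $P$ is an arbitrary Borel probability measure on the ball $B(0,R)\subset\R^d$. The radii $B_A,B_g>0$ and a response bound $b>0$ are fixed.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
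The margins $\sigma:=s_g-k/2$ and $\alpha:=s_h-d/2$ are positive. Either $\sigma>1$, or $\sigma<1$ and $\alpha\ne1$. We put $\gamma:=\min(\sigma,1)$.
\end{assumption}

The case $\sigma>1$ is the full range of \cite{H}. Sobolev norms are taken on $\R^k$ and $\R^d$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $d,k,s_g,s_h,R,B_A,B_g,b$. They never depend on $P$, $\eps$, $\delta$ or $n$. Any fixed bound on $\eps$ could replace $1$, by rescaling the feature space. We write $L:=\log(e/\delta)$.

A \emph{cube} is a half-open dyadic cube of side $\ell(Q)\le1$. Sums over $t$ run over $1,\frac12,\frac14,\ldots$.

\begin{definition}[Truncated content]\label{def:content}
For $j\in\{k,d\}$, a dyadic scale $t$ and a price $w\ge0$, let
\[
\Ct^j_t(w):=\min_{\U}\Bigl\{\sum_{Q\in\U}\bigl(\ell(Q)/t\bigr)^j+w\,P\bigl(\R^d\setminus\textstyle\bigcup\U\bigr)\Bigr\},
\]
where $\U$ ranges over finite, possibly empty, families of cubes in $\R^d$ of side at least $t$.
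\end{definition}

For $j=d$, splitting a cube does not change its cost. Hence
\begin{equation}\label{eq:Cd}
\Ct^d_t(w)=\sum_{\ell(Q)=t}\min\{1,wP(Q)\}.
\end{equation}
For $j=k$, optimizing separately inside each cube shows that $\Ct^k_t(w)=\sum_{\ell(Q)=1}v(Q)$, where
\begin{equation}\label{eq:rec}
v(Q)=\begin{cases}\min\{1,wP(Q)\},&\ell(Q)=t,\\[2pt]
\min\bigl\{(\ell(Q)/t)^k,\ \sum_{Q'\text{ child of }Q}v(Q')\bigr\},&\ell(Q)>t.\end{cases}
\end{equation}

\begin{definition}[Effective dimension]\label{def:D}
Let
\[
\D^g_P(\delta):=\sum_t\Ct^k_t\bigl(t^{2\sigma}/\delta^2\bigr),
\]
and let $\D^h_P(\delta)$ be the smallest real $K\ge1$ such that
\begin{equation}\label{eq:Dh}
\sum_t\Ct^d_t\bigl(K^{1-\gamma}(\eps t^\alpha)^{2\gamma}/\delta^2\bigr)\le K .
\end{equation}
Set $\D_P:=\D^g_P+\D^h_P$.
\end{definition}

When $\sigma>1$, the left side of \eqref{eq:Dh} does not involve $K$, and $\D^h_P(\delta)$ is the larger of $1$ and $\sum_Q\min\{1,\eps^2\ell(Q)^{2\alpha}P(Q)/\delta^2\}$.

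We record some elementary facts. Definition \ref{def:content} gives, for $\xi\ge1$,
\begin{equation}\label{eq:Cfacts}
\min(1,w)\le\Ct^j_t(w)\le\min(Ct^{-j},w),\qquad \Ct^j_t(w)\le\Ct^j_t(\xi w)\le\xi\,\Ct^j_t(w).
\end{equation}
So the ratio of the left side of \eqref{eq:Dh} to $K$ is continuous and decreases to zero. It follows that \eqref{eq:Dh} holds for all $K\ge\D^h_P(\delta)$, with equality at $K=\D^h_P(\delta)$ if this number exceeds $1$. Replacing $(\delta,K)$ by $(\delta/\xi,\xi^{2/\gamma}K)$ multiplies the price in \eqref{eq:Dh} by $\xi^{2/\gamma}$. Therefore $\D_P$, and each of its two parts, satisfies
\begin{equation}\label{eq:scale}
\D_P(\delta)\le\D_P(\delta/\xi)\le\xi^{2/\gamma}\,\D_P(\delta).
\end{equation}
Finally, summing the first pair of bounds in \eqref{eq:Cfacts} over $t$ gives, for $\delta\le1$,
\begin{equation}\label{eq:worst}
L\ \lesssim\ \D_P(\delta)\ \lesssim\ \delta^{-k/s_g}+\bigl(\eps/\delta^{1/\gamma}\bigr)^{d/s_h}.
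\end{equation}
For the upper bound, split the first sum at $t=\delta^{1/s_g}$ and the second where $t^{-d}=cK$.

\section{Compositional classes and entropy for every design}

We can now state the main result. As usual, $N(\delta,\F,L^2(P))$ is the least number of $\delta$-balls of $L^2(P)$ needed to cover $\F$.

\begin{theorem}[Entropy for every design]\label{thm:entropy}
Let Assumptions \ref{as:domain}--\ref{as:smooth} hold, and put $q:=\max(2,1/\gamma)$.
\begin{enumerate}
\item[(i)] \emph{(Universal nets.)} There are finite sets $\F_K\subset\F$, $K=1,2,\ldots$, with $\log|\F_K|\le CK$, that do not depend on $P$. For every $P$ and $\delta\le1$, the set $\F_K$ is a $\delta$-net of $\F$ in $L^2(P)$ as soon as $K\ge C\,\D_P(\delta)$.
\item[(ii)] \emph{(Two-sided bound.)} For every $P$ and every $\delta\le c$,
\[
c\,L^{-q}\,\D_P(\delta)\ \le\ \log N(\delta,\F,L^2(P))\ \le\ C\,\D_P(\delta).
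\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline; details in Appendix \ref{app:entropy}]
To approximate a Sobolev function of margin $a$ in $L^2(\mu)$, it suffices to subdivide the cubes with $\ell(Q)^{2a}\mu(Q)>\delta^2$. These cubes form a tree, and both the tree and the local polynomials can be encoded with $O(1)$ bits per cube. For the correction, $\mu=P$ and the tree is counted by \eqref{eq:Cd}. For the outer function, $\mu$ is the image of $P$, and Proposition \ref{prop:image} counts the tree. For the lower bound we find many such cubes of a single size and place disjoint bumps on them.
\end{proof}

\begin{remark}[Comparison with the uniform bound]
By \eqref{eq:worst}, Theorem \ref{thm:entropy} contains \eqref{eq:old} with no logarithmic loss. It applies in particular to empirical measures, for which \cite[Theorem 1]{H} is stated.
\end{remark}

\begin{remark}[The threshold $k/2$]
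If $s_g\le k/2$, a smooth bump of fixed small height stays in the outer ball however narrow it is. Suppose $\eps>0$ and $P$ is uniform on a ball. With such a bump as $g$, the construction in Lemma \ref{lem:bumps}(b) gives hypercubes of unbounded dimension and constant radius. The entropy is then infinite for small $\delta$, and no estimator is uniformly consistent.
\end{remark}

\begin{remark}[Some gap is unavoidable]
The factor $L^{-q}$ cannot be replaced by a constant. Take $k=1$, $d=2$, $\eps=0$. There is a compact planar set $E$ with $\mathcal H^1(E)>0$ whose Lipschitz images in $\R$ are all null; it is due to Vitushkin, Ivanov and Melnikov, see \cite{Ke}. By Frostman's lemma, $E$ carries a design with $P(Q)\lesssim\ell(Q)$. For this design $\Ct^1_t(w)\gtrsim\min(1/t,w)$, so $\D_P(\delta)\asymp\delta^{-1/s_g}$. On the other hand, the length of the closed $t$-neighborhood of $AE$ is upper semicontinuous in $A$ and decreases to zero. By Dini's theorem, $AE$ meets $o(1/t)$ intervals of length $t$, uniformly in $A$. The trees in the proof of (i) then have $o(\delta^{-1/s_g})$ cubes, and the entropy is $o(\delta^{-1/s_g})$.
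\end{remark}

\section{Content controls the image of the design}

Let $h(x)=Ax+\Delta h(x)$ be a feature map of the class. Call a cube $I\subset\R^k$ \emph{heavy for $h$} if
\[
\ell(I)^{2\sigma}\,P(h^{-1}I)>\delta^2 .
\]
These are the cubes on which the outer function has to be resolved.

\begin{proposition}[Heavy cubes of the image]\label{prop:image}
Under Assumptions \ref{as:domain}--\ref{as:smooth}, for every $P$ and $\delta\le1$:
\begin{enumerate}
\item[(i)] every feature map has at most $C\,\D_P(\delta)$ heavy cubes;
\item[(ii)] some linear feature map has at least $cL^{-2}\,\D^g_P(\delta)-1$ heavy cubes of a common side.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof outline; details in Appendix \ref{app:image}]
At scales where $h$ is Lipschitz, the image of a cube of side $\ell$ meets $O((\ell/t)^k)$ cubes of side $t$. This is the cost in Definition \ref{def:content}. At finer scales a rough correction may magnify the design, but the heavy cubes it creates are already counted by $\D^h_P$. For (ii), the recursion \eqref{eq:rec} produces a measure $\nu\le wP$ with mass $\Ct^k_t(w)$ and $k$-dimensional growth. A random projection causes few collisions under such a measure.
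\end{proof}

Thus, up to logarithms, the two layers do not interact. On every design the entropy of $\F$ is that of the multi-index class, $\D^g_P$, plus a term $\D^h_P$ for the correction.

\section{From entropy and geometry to minimax risk}

\paragraph{Setting.}
We observe $n$ independent pairs $(x_i,y_i)$ with $x\sim P$, $|y|\le b$ and $\E[y\mid x]=f^*(x)$ for some $f^*\in\F$. Let $\Mm_n(P)$ be the minimax value of $\E\norm{\hat f-f^*}^2_{L^2(P)}$ when $P$ is fixed and known. Our estimator does not use $P$. It is a minimizer $\hat f$ of
\[
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\frac{C_0K}{n}\qquad\text{over }K\ge1,\ f\in\F_K,
\]
where $C_0$ is a large constant. By \eqref{eq:scale}, the equation $n\delta^2=\D_P(\delta)$ has a unique solution $\delta_n(P)$.

\begin{theorem}[Minimax risk for every design]\label{thm:risk}
Let Assumptions \ref{as:domain}--\ref{as:smooth} hold and $n\ge C$. For every $P$, every $f^*\in\F$ and every $\eta\in(0,1)$, with probability at least $1-\eta$,
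\[
\norm{\hat f-f^*}^2_{L^2(P)}\le C\Bigl(\delta_n(P)^2+\frac{\log(2/\eta)}n\Bigr).
\]
Moreover, for every $P$,
\[
c\,(\log n)^{-q}\,\delta_n(P)^2\ \le\ \Mm_n(P)\ \le\ C\,\delta_n(P)^2 .
\]
\end{theorem}

The proof is in Appendix \ref{app:risk}, together with those of the two corollaries below.

\subsection{Designs near a low-dimensional set}

Fix a real $m\in(0,d]$ and radii $0\le\tau\le r\le1$ with $r>0$. For $j\in\{k,d\}$ and $t\le r$, put
\[
m_j:=\min(m,j),\qquad V_j(t):=(r/t)^{m_j}\max(1,\tau/t)^{j-m_j}.
\]
Call $P$ \emph{thin} if its support meets at most $C_1V_d(t)$ cubes of each side $t\le r$. The model case is a design within distance $\tau$ of an $m$-dimensional set of diameter $r$. Call $P$ \emph{spread} if, in addition, $P(Q)\le C_1/V_d(\ell(Q))$ whenever $\ell(Q)\le r$. When $m=k$, we also require of a spread design that its image under some admissible $A$ has density at most $C_1r^{-k}$. Normalized volume on a tube around a Lipschitz graph is an example. Constants may now depend on $m$ and $C_1$, but not on $r$ or $\tau$.

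\begin{corollary}[Explicit entropy and risk]\label{cor:thin}
Let $z_g:=r^\sigma/\delta$, $z_h:=\eps r^\alpha/\delta^{1/\gamma}$ and
\[
H(\delta):=z_g^{\frac{2m_k}{2\sigma+m_k}}
+\Bigl(\frac\tau r\Bigr)^{\frac{\sigma(k-m_k)}{s_g}}z_g^{\frac{k}{s_g}}
+z_h^{\frac{2m}{2\alpha+m}}
+\Bigl(\frac\tau r\Bigr)^{\frac{\alpha(d-m)}{s_h}}z_h^{\frac d{s_h}},
\]
with $0^0=1$. Let $\delta_*$ solve $n\delta_*^2=H(\delta_*)$. If $P$ is thin, then $\D_P(\delta)\lesssim L+H(\delta)$ for $\delta\le1$. If $P$ is spread, then for $\delta\le c$ and $n\ge C$,
\[
\log N(\delta,\F,L^2(P))\asymp L+H(\delta),\qquad
\delta_*^2+\frac1n\ \lesssim\ \Mm_n(P)\ \lesssim\ \delta_*^2+\frac{\log n}n .
\]
\end{corollary}

For a bounded density we may take $m=d$ and $r=1$, which gives
\[
\Mm_n(P)\asymp n^{-\frac{2s_g}{2s_g+k}}+\eps^{\frac{2\gamma d}{2\gamma s_h+d}}\,n^{-\frac{2\gamma s_h}{2\gamma s_h+d}}.
\]
So the single-chart rate of \cite{H} is minimax for such designs. On thin tubes it can be improved.

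\begin{corollary}[Atlas class]\label{cor:atlas}
Let $\sigma>1$. Let $\rho_1,\ldots,\rho_J\ge0$ be known weights that sum to one $P$-a.e. Suppose each $\rho_j$ vanishes outside the $\tau$-neighborhood of a $1$-Lipschitz graph over a $k$-dimensional ball of radius $r$. If $f^*=\sum_j\rho_jf_j$ with $f_j\in\F$, then for $n\ge2$ a least-squares estimator over a finite set satisfies, with probability at least $1-\eta$,
\begin{align*}
\norm{\hat f-f^*}^2_{L^2(P)}\lesssim{}&\frac{J\log n+\log(2/\eta)}n
+r^{\frac{2k\sigma}{2s_g+k}}\Bigl(\frac Jn\Bigr)^{\frac{2s_g}{2s_g+k}}
+(\eps r^\alpha)^{\frac k{\alpha+k}}\Bigl(\frac Jn\Bigr)^{\frac{2\alpha+k}{2\alpha+2k}}\\
&+\Bigl(\frac\tau r\Bigr)^{\frac{2\alpha(d-k)}{2s_h+d}}(\eps r^\alpha)^{\frac{2d}{2s_h+d}}\Bigl(\frac Jn\Bigr)^{\frac{2s_h}{2s_h+d}} .
\end{align*}
\end{corollary}

The right side is largest at $r=\tau=1$, where it reduces to the bound of \cite[Theorem 2]{H}. For smaller charts each nonparametric term gains a power of $r$. The $d$-dimensional term vanishes with $\tau$, even when $\eps$ stays fixed.

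\section{Curvature without an ambient term}\label{sec:proj}

Corollary \ref{cor:atlas} covers every member of the atlas class. The geometric targets of \cite{H} form a much smaller family, because their corrections are determined by a $k$-dimensional manifold. Covering the manifolds in place of the corrections removes $d$ from the exponents for every design and every tube radius.

\paragraph{Setting.}
In this section Assumption \ref{as:smooth} is replaced by $s_g,s_h\ge1$. Fix $0\le\tau\le r\le1$ with $r>0$, and a curvature bound $\bar\kappa$ with $\bar\kappa r\le1/10$. The estimator is given weights $\rho_1,\ldots,\rho_J\ge0$ whose supports have diameter at most $4r$. The norm of $C^s$ is the maximum of the sup norms of the derivatives and of the top H\"older seminorm.

\begin{definition}[Projection model]\label{def:proj}
The pair $(P,f^*)$ is a \emph{projection model} if $\sum_j\rho_j=1$ $P$-a.e.\ and, for each $j$, the following hold after a rigid motion of $\R^d$.
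\begin{enumerate}
\item[(i)] There is a graph $\varphi_j(u)=(u,\psi_j(u))$ over $B(0,r)\subset\R^k$ with $\psi_j(0)=0$, $D\psi_j(0)=0$ and $\norm{r^{-1}\psi_j(r\,\cdot)}_{C^{s_h+1}}\le\bar\kappa r$.
\item[(ii)] There is $g_j$ with $\norm{g_j}_{C^{s_g}(B(0,r))}\le B_g$ such that $\rho_jP$-almost every $x$ can be written $x=\varphi_j(u)+v$, where $|u|\le r/2$, $|v|\le\tau$, $v$ is normal to the graph at $\varphi_j(u)$, and $f^*(x)=g_j(u)$.
\end{enumerate}
\end{definition}

The rigid motions, graphs, outer functions and design are all unknown. The setting of \cite[Theorem 2 and Corollary 2]{H}, where $f^*=f_0\circ\pi$ on a tube around a compact manifold, is a projection model with $r=r_0\le1$. Write
\[
\Rt(a,s):=a^{\frac{2k}{2s+k}}\,(J/n)^{\frac{2s}{2s+k}}
\]
for the $k$-dimensional rate with amplitude $a$ and smoothness $s$.

\begin{theorem}[Minimax risk of projection models]\label{thm:proj}
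Let $n\ge\max(2,J)$ and
\[
\Rt_*:=\Rt(r^{s_g},s_g)+\Rt(\bar\kappa r\tau,s_h)+\min\bigl\{(\bar\kappa r\tau)^2,\ \Rt(\bar\kappa^2r^3,s_h+1)\bigr\}.
\]
\begin{enumerate}
\item[(i)] A least-squares estimator over a finite set satisfies, in every projection model and with probability at least $1-\eta$,
\[
\norm{\hat f-f^*}^2_{L^2(P)}\le C\Bigl(\Rt_*+\frac{J\log n+\log(2/\eta)}n\Bigr).
\]
\item[(ii)] If the weights are the indicators of $J$ disjoint balls of radius $2r$, then every estimator has expected risk at least $c\,(\Rt_*+J/n)$ in some projection model.
\end{enumerate}
The constants depend only on $d,k,s_g,s_h,B_g,b$.
\end{theorem}

\begin{proof}[Proof outline; details in Appendix \ref{app:proj}]
Tilting the manifold moves the nearest point of $x$ by about $\tau$ times the angle. Displacing it vertically moves the chart coordinate of that point by the slope times the displacement. These two effects produce the second and third terms of $\Rt_*$. Each can be switched on independently at the points of a grid, which gives the lower bound.
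\end{proof}

\begin{remark}[When the intrinsic rate holds]
Fix the geometry, with $\bar\kappa,\tau>0$. The bound of \cite{H} gives the intrinsic rate $n^{-2s_g/(2s_g+k)}$ only if $s_h\ge ds_g/k$. By Theorem \ref{thm:proj}, the condition $s_h\ge s_g$ suffices in every ambient dimension, and it cannot be weakened. The plateau $(\bar\kappa r\tau)^2$ in $\Rt_*$ has the order of the error floor that \cite[Theorem 3]{H} proves for nearly linear features.
\end{remark}

\section{Related work}\label{sec:related}

\paragraph{Compositional regression.}
The class $\F$, its atlas version and the link between curvature and $\eps$ are due to Hammond \cite{H}, who also observed that the ambient entropy term is attained for suitable designs. Juditsky, Lepski and Tsybakov \cite{JLT} study composite functions in the sup norm. Baraud and Birg\'e \cite{BB} and Schmidt-Hieber \cite{SH} obtain $L^2$ rates up to logarithms, and the loss of a factor $\gamma$ in smoothness under a H\"older outer function appears in their work. Nagler and Langer \cite{NL} treat neural networks for compositions on sets of low intrinsic dimension. These bounds describe the design, at most, by a dimension.

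\paragraph{Smoothness classes under general measures.}
Partitions governed by $\ell(Q)^{2a}\mu(Q)$ go back to Birman and Solomjak \cite{BS}. For a single Sobolev ball, the exponent $2m/(2\alpha+m)$ on $m$-regular sets belongs to the theory in \cite{Tr}, and Kesseb\"ohmer and Niemann \cite{KN} relate approximation orders for general measures to the $L^q$-spectrum. Lemma \ref{lem:code} combines the predictive coding of Kolmogorov and Tikhomirov \cite{KT} with tree coding as in \cite{CDDD}. Design-dependent rates for univariate Lipschitz regression are given in \cite{SZ}.

\paragraph{Projections of measures.}
Proposition \ref{prop:image}(ii) is a weighted, finite-scale form of the Marstrand--Mattila projection theorem, proved by Kaufman's energy argument \cite{Ka,Ma}. The principle that projections at a fixed scale depend on all coarser scales underlies the dimension profiles of Falconer and Howroyd \cite{FH}.

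\paragraph{Targets defined by nearest-point projection.}
Cloninger and Klock \cite{CK} obtain the intrinsic rate, up to logarithms, for links of smoothness at most one; see \cite{Sh} for transformers. Wu and Maggioni \cite{WM} reach smoothness two and identify the minimax exponent there. Their estimator is efficient and depends polynomially on $d$, under sampling and rank conditions. So the possibility of intrinsic rates in this model is known. Theorem \ref{thm:proj} adds all orders $s_g,s_h\ge1$ under arbitrary designs, nonparametric terms without logarithms, and the exact dependence on $\bar\kappa$ and $\tau$.

\section{Conclusion}

The complexity of a compositional prior on a given design is measured by two truncated contents, a $k$-dimensional one for the outer function and a $d$-dimensional one for the correction. They determine both entropy and minimax risk up to logarithms, and one sequence of nets serves all designs. The interpolation bound of \cite{H} is the worst case of this formula. When the correction comes from a nearest-point projection, even the worst case is $k$-dimensional.

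\section*{Limitations}

For arbitrary designs the lower bounds lose a power of a logarithm, and we do not know the best power. Assumption \ref{as:smooth} omits borderline cases of the Sobolev embedding. The estimators search over exponentially large sets, and we do not track the dependence of the constants on $d$. Corollary \ref{cor:atlas} is shown to be sharp only for one chart. The lower bound of Theorem \ref{thm:proj} uses disjoint graph patches, so we do not claim that all its terms persist on closed manifolds with overlapping charts.

\begin{thebibliography}{99}\small
\bibitem{BB} Y. Baraud and L. Birg\'e. Estimating composite functions by model selection. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 2014.
\bibitem{Ba} A. R. Barron. Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, Kluwer, 1991.
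\bibitem{BS} M. \v S. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73, 1967.
\bibitem{CK} A. Cloninger and T. Klock. A deep network construction that adapts to intrinsic dimensionality beyond the domain. \emph{Neural Networks} 141, 2021.
\bibitem{CDDD} A. Cohen, W. Dahmen, I. Daubechies and R. DeVore. Tree approximation and optimal encoding. \emph{Appl. Comput. Harmon. Anal.} 11, 2001.
\bibitem{FH} K. J. Falconer and J. D. Howroyd. Packing dimensions of projections and dimension profiles. \emph{Math. Proc. Cambridge Philos. Soc.} 121, 1997.
\bibitem{H} C. Hammond. Geometric stability and sample complexity for compositional function priors. arXiv:2611.19523, 2026.
\bibitem{JLT} A. Juditsky, O. Lepski and A. Tsybakov. Nonparametric estimation of composite functions. \emph{Ann. Statist.} 37, 2009.
\bibitem{Ka} R. Kaufman. On Hausdorff dimension of projections. \emph{Mathematika} 15, 1968.
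\bibitem{Ke} T. Keleti. A peculiar set in the plane constructed by Vitushkin, Ivanov and Melnikov. \emph{Real Anal. Exchange} 20, 1994/95.
\bibitem{KN} M. Kesseb\"ohmer and A. Niemann. Approximation order of Kolmogorov diameters via $L^q$-spectra and applications to polyharmonic operators. \emph{J. Funct. Anal.} 283, 2022.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{Ma} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.
\bibitem{NL} T. Nagler and S. Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.
\bibitem{SH} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 2020.
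\bibitem{SZ} J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. \emph{Bernoulli} 30, 2024.
\bibitem{Sh} Z. Shen, A. Havrilla, R. Lai, A. Cloninger and W. Liao. Transformers for learning on noisy and task-level manifolds: approximation and generalization insights. arXiv:2505.03205, 2025.
\bibitem{Tr} H. Triebel. \emph{Fractals and Spectra}. Birkh\"auser, 1997.
\bibitem{Ts} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WM} Y. Wu and M. Maggioni. The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275, 2026.
\end{thebibliography}

\appendix

\section{Details for Proposition \ref{prop:image}}\label{app:image}

The following lemma turns fractional counts into counts of whole cubes.

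\begin{lemma}[Whole cubes]\label{lem:whole}
Let $\mu$ be a finite measure on a fixed bounded subset of $\R^j$, let $a>0$, and put $W(Q)=\ell(Q)^{2a}\mu(Q)$. Suppose at most $K$ cubes of each side have $W(Q)>1$. Then, for every $t$,
\[
\sum_{\ell(Q)=t}\min\{1,W(Q)\}\le C(1+K).
\]
\end{lemma}

\begin{proof}
The cubes with $W>1$ contribute at most $K$. Every other cube of side $t$ lies in a maximal cube $Q^*$ with $W(Q^*)\le1$. If $\ell(Q^*)=2^it$, the cubes of side $t$ inside $Q^*$ contribute $4^{-ai}W(Q^*)\le4^{-ai}$ in total. Each $Q^*$ is a unit cube or a child of a cube with $W>1$. So for each $i$ at most $C(1+K)$ of them have positive mass. Sum over $i\ge0$.
\end{proof}

\paragraph{Proof of (i).}
Put $\theta=1$ if $\alpha>1$, and $\theta=\alpha\gamma/\sigma$ otherwise. In the second case Assumption \ref{as:smooth} gives $\theta\le\alpha$ and $\theta<1$. In both cases the Sobolev embedding yields
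\[
|h(x)-h(x')|\le C\bigl(|x-x'|+\eps|x-x'|^\theta\bigr).
\]
Fix a side $t$ and put $w=t^{2\sigma}/\delta^2$. A heavy cube of side $t$ has a preimage of mass greater than $1/w$. Hence, for any family $\U$, at most $wP(\R^d\setminus\bigcup\U)$ heavy cubes of side $t$ are disjoint from $h(\bigcup\U)$.

Suppose first that $\eps t^\theta\le t$. Then $\eps\ell^\theta\le\ell$ for all $\ell\ge t$, so the image of a cube of side $\ell\ge t$ meets at most $C(\ell/t)^k$ cubes of side $t$. Minimizing over $\U$, there are at most $C\,\Ct^k_t(w)$ heavy cubes of side $t$. These scales contribute at most $C\,\D^g_P(\delta)$.

Suppose now that $\eps t^\theta>t$. Then $\theta<1$, so $\theta\sigma=\alpha\gamma$. Let $t'$ be the largest dyadic number with $\eps t'^\theta\le t$. We have $t'<t$ and $\eps t'^\theta\le t<2\eps t'^\theta$, so the map $t\mapsto t'$ is injective. The image of a cube of side $t'$ meets at most $C$ cubes of side $t$. Using families of such cubes and \eqref{eq:Cd}, there are at most $C\,\Ct^d_{t'}(w)$ heavy cubes of side $t$. Since $\eps\le1$ and $\sigma\ge\gamma$,
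\[
w\le C(\eps t'^\theta)^{2\sigma}/\delta^2\le C(\eps t'^\alpha)^{2\gamma}/\delta^2 .
\]
By \eqref{eq:Cfacts} and \eqref{eq:Dh}, in which $K^{1-\gamma}\ge1$, these scales contribute at most $C\,\D^h_P(\delta)$. \qed

\paragraph{Proof of (ii).}
\emph{Step 1: choice of scale.}
By \eqref{eq:Cfacts}, the scales $t<\delta^{1/\sigma}$ contribute at most $C$ to $\D^g_P(\delta)$. There are at most $CL$ other scales, and each contributes at least $1$. So we can fix $t\ge\delta^{1/\sigma}$ such that, with $w=t^{2\sigma}/\delta^2$,
\[
S:=\Ct^k_t(w)\ge c\,\D^g_P(\delta)/L .
\]

\emph{Step 2: a Frostman measure.}
Give each unit cube the mass $v(Q)$ from \eqref{eq:rec}. Divide the mass of each cube among its children in proportion to their values of $v$, down to side $t$. By induction, every cube $Q$ receives at most $v(Q)$. Inside each cube of side $t$, distribute the mass proportionally to $P$. The resulting measure $\nu$ satisfies
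\[
\nu(\R^d)=S,\qquad \nu\le wP,\qquad \nu(B(x,\ell))\le C(\ell/t)^k\quad\text{for }t\le\ell\le 2R+1.
\]

\emph{Step 3: a random projection.}
Draw $A$ uniformly from the Frobenius ball of radius $B_A$. For each unit vector $e$, the vector $Ae$ has density at most $C$ on $\R^k$. Therefore
\begin{equation}\label{eq:energy}
\E\sum_{\ell(I)=t}\nu(A^{-1}I)^2\le C\iint\min\Bigl(1,\frac t{|x-x'|}\Bigr)^k d\nu(x')\,d\nu(x).
\end{equation}
Each dyadic annulus around $x$ contributes at most $C$ to the inner integral, so the right side is at most $CLS$. Fix an $A$ for which the numbers $p_I:=\nu(A^{-1}I)$ satisfy $\sum_Ip_I^2\le CLS$. Since $p^2=\min(1,p)\cdot p\max(1,p)$, the Cauchy--Schwarz inequality gives
\[
\sum_I\min\{1,wP(A^{-1}I)\}\ \ge\ \sum_I\min(1,p_I)\ \ge\ \frac{S^2}{\sum_I(p_I+p_I^2)}\ \ge\ \frac{cS}L .
\]
Apply Lemma \ref{lem:whole} with $a=\sigma$ and $\mu=\delta^{-2}P\circ A^{-1}$. \qed

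\section{Details for Theorem \ref{thm:entropy}}\label{app:entropy}

\subsection{The upper bound}

\begin{lemma}[Nets that do not depend on the measure]\label{lem:code}
Let $a=s-j/2>0$, and let $Z\subset\R^j$ be a fixed finite union of unit cubes. Let $\mathcal B$ be the unit ball of $W^{s,2}(\R^j)$, scalar or $\R^k$-valued. For each integer $K\ge1$ there is $\G_K\subset\mathcal B$ with $\log|\G_K|\le CK$ and the following property. Let $\mu$ be a finite measure on $Z$, $p\in(0,1]$ and $\lambda>0$, and suppose at most $K$ cubes satisfy $\ell(Q)^{2ap}\mu(Q)>\lambda$. Then every $f\in\mathcal B$ has some $\tilde f\in\G_K$ with
\[
\int|f-\tilde f|^{2p}\,d\mu\le C\lambda K^{1-p}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: local errors are square summable.}
Let $\pi_Q$ be a best uniform approximation to $f$ on $Q$ by polynomials of degree less than $M:=\lceil s\rceil+1$. Put $e_Q(f)=\ell(Q)^{-a}\norm{f-\pi_Q}_{L^\infty(Q)}$. We claim that
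\begin{equation}\label{eq:sq}
\sum_Qe_Q(f)^2\le C .
\end{equation}
Take a Littlewood--Paley decomposition $f=\sum_{l\ge0}f_l$. Here $f_l$ has spectrum in $B(0,2^{l+1})$, and $c_l:=2^{ls}\norm{f_l}_2$ satisfies $\sum_l c_l^2\le C$. The Plancherel--P\'olya inequality states that
\[
\sum_{\ell(Q)=t}\norm{F}^2_{L^\infty(Q)}\le Ct^{-j}\norm F_2^2\qquad\text{if $F$ has spectrum in }B(0,2/t).
\]
Consider the cubes of side $2^{-i}$. For $l\ge i$, approximate $f_l$ by zero. The inequality at scale $2^{-l}$ bounds the $\ell^2$ norm of the local errors by $C2^{-la}c_l$. For $l<i$, approximate $f_l$ by its Taylor polynomials. The inequality for $D^Mf_l$ at scale $2^{-i}$ gives the bound
\[
C2^{-iM}2^{ij/2}2^{lM}\norm{f_l}_2=C2^{-ia}2^{-(i-l)(M-s)}c_l .
\]
Hence $(\sum_{\ell(Q)=2^{-i}}e_Q(f)^2)^{1/2}\le C\sum_l2^{-\min(a,1)|i-l|}c_l$, and Young's inequality gives \eqref{eq:sq}.

\emph{Step 2: the code.}
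A \emph{tree} is a finite family $\mathcal T$ of cubes in $Z$ that contains all ancestors of its members. Its \emph{leaves} are the maximal cubes of $Z$ not in $\mathcal T$. They partition $Z$. If $|\mathcal T|\le K$, there are at most $CK$ leaves, and a breadth-first traversal describes $\mathcal T$ with $CK$ bits.

For each member or leaf $Q$, write $\pi_Q$ in the coordinates that map $Q$ to the unit cube. Round its coefficients to multiples of $\ell(Q)^aK^{-1/2}$, and call the result $\bar\pi_Q$. For a unit cube, $\bar\pi_Q$ is specified by an integer vector of norm at most $C\sqrt K$. If $Q$ has parent $Q'$, then
\[
\norm{\bar\pi_Q-\bar\pi_{Q'}}_{L^\infty(Q)}\le C\ell(Q)^a\bigl(e_{Q'}(f)+K^{-1/2}\bigr).
\]
So, given $\bar\pi_{Q'}$, the polynomial $\bar\pi_Q$ is specified by an integer vector of norm at most $C(1+\sqrt K\,e_{Q'}(f))$. By \eqref{eq:sq}, the concatenation of these vectors has length at most $CK$ and squared norm at most $CK$. Its entries are integers, so its $\ell^1$ norm is also at most $CK$, and there are at most $e^{CK}$ such vectors.

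The \emph{code} of $(f,\mathcal T)$ consists of the tree and this vector. For each code that occurs, put one function of $\mathcal B$ with that code into $\G_K$.

\emph{Step 3: the error.}
The cubes with $\ell(Q)^{2ap}\mu(Q)>\lambda$ form a tree $\mathcal T$ with $|\mathcal T|\le K$. Let $\tilde f\in\G_K$ have the same code as $(f,\mathcal T)$. On each leaf $Q$,
\[
|f-\tilde f|\le\ell(Q)^a\bar e_Q,\qquad \bar e_Q:=e_Q(f)+e_Q(\tilde f)+CK^{-1/2},
\]
and $\sum_{\text{leaves}}\bar e_Q^{\,2}\le C$. Leaves are not in $\mathcal T$, so H\"older's inequality gives
\[
\int|f-\tilde f|^{2p}d\mu\le\lambda\sum_{\text{leaves}}\bar e_Q^{\,2p}\le C\lambda K^{1-p}.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem \ref{thm:entropy}(i).}
All feature maps send $B(0,R)$ into one bounded subset of $\R^k$, so Lemma \ref{lem:code} applies to both components. Let $\F_K$ consist of the functions $\tilde g(\tilde Ax+\widetilde{\Delta h}(x))$, where $\tilde g$ and $\widetilde{\Delta h}$ range over the nets of the lemma multiplied by $B_g$ and $\eps$, and $\tilde A$ ranges over a minimal internal $2^{-K}$-net of the matrix ball. Then $\F_K\subset\F$ and $\log|\F_K|\le CK$.

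Fix $f=g\circ h\in\F$ and $K\ge C\,\D_P(\delta)$. By Proposition \ref{prop:image}(i), the lemma applies to $g$ with $\mu=P\circ h^{-1}$, $p=1$ and $\lambda=\delta^2$. It gives $\tilde g$ with
\[
\norm{g\circ h-\tilde g\circ h}^2_{L^2(P)}\le C\delta^2 .
\]
If $\eps>0$, then by \eqref{eq:Cd} and \eqref{eq:Dh} the lemma applies to $\Delta h/\eps$ with $\mu=P$, $p=\gamma$ and $\lambda=\delta^2\eps^{-2\gamma}K^{\gamma-1}$. It gives $\int|\Delta h-\widetilde{\Delta h}|^{2\gamma}dP\le C\delta^2$. The function $\tilde g$ is $\gamma$-H\"older by the Sobolev embedding, so
\[
\norm{\tilde g\circ h-\tilde g\circ\tilde h}^2_{L^2(P)}\le C\int|h-\tilde h|^{2\gamma}dP\le C(4^{-\gamma K}+\delta^2)\le C\delta^2 .
\]
The last step uses the lower bound in \eqref{eq:worst}. Thus $\F_K$ is a $C\delta$-net. Replacing $\delta$ by $\delta/C$ and using \eqref{eq:scale} proves (i), and with it the upper bound in (ii). \qed

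\subsection{The lower bound}

A \emph{$(K,\delta)$-hypercube} is a family $f_\omega=f_0+\sum_{i=1}^K\omega_if_i$, $\omega\in\{0,1\}^K$, of functions bounded by $b/2$, where the $f_i$ have disjoint supports and $\norm{f_i}^2_{L^2(P)}=\delta^2/K$ for $i\ge1$. All of this is required only $P$-a.e.

\begin{lemma}[Hypercubes give lower bounds]\label{lem:assouad}
Suppose a class is closed under multiplication by numbers in $[0,1]$ and contains a $(K,\delta)$-hypercube. Then its entropy in $L^2(P)$ at radius $c\delta$ is at least $cK$, and its minimax risk under the design $P$ is at least $c\min(\delta^2,K/n)$.
\end{lemma}

\begin{proof}
The squared distance between two members is $\delta^2/K$ times their Hamming distance. The Varshamov--Gilbert bound \cite[Lemma 2.9]{Ts} gives the first claim for $K\ge8$, and two opposite vertices give it for $K<8$.

For the second claim, scale the hypercube down to radius $\delta'$, where $\delta'^2=\min(\delta^2,K/n)$. Let $y\in\{-b,b\}$ have conditional mean $f_\omega(x)$. The laws of the sample at neighboring vertices have Kullback--Leibler divergence at most $Cn\delta'^2/K\le C$. By Assouad's lemma \cite[Theorem 2.12]{Ts}, every estimator of $\omega$ has expected Hamming error at least $cK$ at some vertex. Apply this to the vertex nearest to $\hat f$.
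\end{proof}

\begin{lemma}[Cubes give hypercubes]\label{lem:bumps}
Let $K\ge1$, and suppose that one of the following holds for some side $t$.
\begin{enumerate}
\item[(a)] For some admissible $A$, there are $K$ cubes $I\subset\R^k$ of side $t$ with $t^{2\sigma}P(A^{-1}I)\ge\delta^2$.
\item[(b)] There are $K$ cubes $Q\subset\R^d$ of side $t$ with $(\eps t^\alpha)^{2\gamma}P(Q)\ge\delta^2K^{\gamma-1}$.
\end{enumerate}
Then $\F$ contains a $(K',c\delta)$-hypercube with $K'\ge3^{-d}K$.
\end{lemma}

\begin{proof}
Sorting the cubes by their positions modulo $3$, keep $K'\ge3^{-d}K$ of them whose triples have disjoint interiors. Let $\phi_i$ be translates of one smooth bump at scale $t$, with values in $[0,1]$, equal to $1$ on the $i$th cube and supported inside its triple. On $\R^j$,
\begin{equation}\label{eq:bumpnorm}
\Bigl\lVert\sum_ia_i\phi_i\Bigr\rVert_{W^{s,2}}\le C\sqrt K\,t^{j/2-s}\max_i|a_i| .
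\end{equation}
This is a direct computation for integer $s$, and follows by interpolation for other $s$.

In case (a), take $\Delta h=0$ and $g=\sum_i\omega_ia_i\phi_i$ with $0\le a_i\le a:=ct^\sigma/\sqrt K$. This is admissible by \eqref{eq:bumpnorm}. Put $f_i(x)=a_i\phi_i(Ax)$. When $a_i=a$, we have $\norm{f_i}^2_{L^2(P)}\ge c\delta^2/K$.

In case (b), take $A=0$ and $\Delta h=\sum_i\omega_ia_i\phi_i\,e_1$ with $0\le a_i\le a:=c\eps t^\alpha/\sqrt K\le1$. Choose an admissible $g$ with $|g|\le b/2$, $g(0)=0$ and $g(ae_1)\ge ca^\gamma$. If $\sigma>1$, a cutoff of $z\mapsto cz_1$ will do. If $\sigma<1$, take a smooth bump of height $ca^\sigma$ and radius $a/2$ centered at $ae_1$. Since $g(0)=0$, the composition equals $\sum_i\omega_if_i$ with $f_i=g(a_i\phi_ie_1)$. When $a_i=a$,
\[
\norm{f_i}^2_{L^2(P)}\ge ca^{2\gamma}P(Q_i)\ge c\delta^2/K .
\]

In both cases $\norm{f_i}_{L^2(P)}$ is continuous in $a_i$ and vanishes at $a_i=0$. So the $a_i$ can be chosen to make all these norms equal to $c\delta/\sqrt{K'}$.
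\end{proof}

\begin{lemma}[Every design has a large hypercube]\label{lem:large}
For every $P$ and $\delta\le1$, the class $\F$ contains a $(K,c\delta)$-hypercube with $K\ge cL^{-q}\D_P(\delta)$.
\end{lemma}

\begin{proof}
Constant functions give a $(1,c\delta)$-hypercube, so we may assume that $L^{-q}\D_P(\delta)$ exceeds a large constant. If $\D^g_P(\delta)\ge\D^h_P(\delta)$, apply Proposition \ref{prop:image}(ii) and Lemma \ref{lem:bumps}(a).

Otherwise put $K_0=\D^h_P(\xi\delta)$ with $\xi=L^{(1-\gamma)/2}$. By \eqref{eq:scale},
\[
K_0/L\ge L^{-1/\gamma}\,\D^h_P(\delta),
\]
which is large. In particular $K_0>1$, so \eqref{eq:Dh} is an equality:
\[
K_0=\sum_t\Ct^d_t(w_t),\qquad w_t:=(K_0/L)^{1-\gamma}(\eps t^\alpha)^{2\gamma}/\delta^2 .
\]
By \eqref{eq:worst}, $K_0\le C\delta^{-C}$. Hence $w_t\ge1$ for at most $CL$ scales, and the other scales contribute at most $C$. Some scale therefore has $\Ct^d_t(w_t)\ge cK_0/L$. By \eqref{eq:Cd} and Lemma \ref{lem:whole} with $a=\alpha\gamma$, there are $K\ge cK_0/L$ cubes of a common side $t'$ with $w_{t'}P(Q)>1$. For these cubes,
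\[
(\eps t'^\alpha)^{2\gamma}P(Q)>\delta^2(K_0/L)^{\gamma-1}\ge c\delta^2K^{\gamma-1},
\]
and Lemma \ref{lem:bumps}(b) applies.
\end{proof}

Lemmas \ref{lem:assouad} and \ref{lem:large} give $\log N(c\delta,\F,L^2(P))\ge cL^{-q}\D_P(\delta)$ for $\delta\le1$. Together with \eqref{eq:scale}, this is the lower bound in Theorem \ref{thm:entropy}(ii). \qed

\section{Details for Theorem \ref{thm:risk} and its corollaries}\label{app:risk}

We use the standard oracle inequality for complexity regularization \cite{Ba}.

\begin{lemma}[Penalized least squares]\label{lem:oracle}
Let $\G$ be a countable family of functions bounded by a constant, with weights $\Lambda(f)\ge0$ such that $\sum_fe^{-\Lambda(f)}\le1$. Let $\hat f$ minimize the empirical squared loss plus $C_2\Lambda(f)/n$, for a large constant $C_2$. With probability at least $1-\eta$,
\[
\norm{\hat f-f^*}^2_{L^2(P)}\le C\inf_{f\in\G}\Bigl(\norm{f-f^*}^2_{L^2(P)}+\frac{\Lambda(f)+\log(2/\eta)}n\Bigr).
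\]
\end{lemma}

\begin{proof}
The excess loss $(f-y)^2-(f^*-y)^2$ is bounded, has mean $\mathcal E(f):=\norm{f-f^*}^2_{L^2(P)}$, and has variance at most $C\mathcal E(f)$. Let $\mathcal E_n(f)$ be its sample mean, and put $\zeta(f)=C_2(\Lambda(f)+\log(2/\eta))/n$. Bernstein's inequality and a union bound give $|\mathcal E_n(f)-\mathcal E(f)|\le\frac12\mathcal E(f)+\zeta(f)$ for all $f$, with probability at least $1-\eta$. On this event,
\[
\tfrac12\mathcal E(\hat f)\le\mathcal E_n(\hat f)+\zeta(\hat f)\le\mathcal E_n(f)+\zeta(f)\le\tfrac32\mathcal E(f)+2\zeta(f).\qedhere
\]
\end{proof}

For finite $\G$ and $\Lambda\equiv\log|\G|$, the estimator is ordinary least squares.

\paragraph{Proof of Theorem \ref{thm:risk}.}
For $n\ge C$ we have $n^{-1/2}\le\delta_n\le1$, since $\D_P\ge1$ and $\D_P(1)\le C$. Apply Lemma \ref{lem:oracle} with $\Lambda=CK$ on $\F_K$. By Theorem \ref{thm:entropy}(i), the choice $K=\lceil C\,\D_P(\delta_n)\rceil\le C'n\delta_n^2$ has approximation error at most $\delta_n$. This proves the high-probability bound, and integrating over $\eta$ bounds the expectation. Lemmas \ref{lem:assouad} and \ref{lem:large} at $\delta=\delta_n$ give
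\[
\Mm_n(P)\ge c\min\bigl\{\delta_n^2,\ L^{-q}\D_P(\delta_n)/n\bigr\}\ge c(\log n)^{-q}\delta_n^2,
\]
which is the lower bound. \qed

\paragraph{Proof of Corollary \ref{cor:thin}.}
\emph{Step 1: contents.}
For a thin design, $\Ct^j_t(w)\le CV_j(t)$ when $t\le r$. For $j=d$, cover the support by cubes of side $t$. For $j=k$, use cubes of side comparable to $r$ if $m\ge k$, and comparable to $\max(t,\tau)$ if $m<k$. When $t>r$ we have $\Ct^j_t(w)\le C$.

\emph{Step 2: critical scales.}
For $a>0$ and $z\ge1$, let $t_*\le r$ solve $(t_*/r)^{2a}z^2=V_j(t_*)$. Since $V_j$ is the larger of two powers of $t$,
\begin{equation}\label{eq:crit}
V_j(t_*)=\max\Bigl\{z^{\frac{2m_j}{2a+m_j}},\ (\tau/r)^{\frac{2a(j-m_j)}{2a+j}}z^{\frac{2j}{2a+j}}\Bigr\}.
\end{equation}
If $z<1$, put $t_*=r$, so that $V_j(t_*)=1$. Let $V^g$ and $V^h$ be the values of $V_j(t_*)$ for $(j,a,z)=(k,\sigma,z_g)$ and $(d,\alpha,z_h)$. By \eqref{eq:crit}, $V^g+V^h\asymp1+H(\delta)$.

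Split the sums of Definition \ref{def:D} at $t_*$, using Step 1 for larger scales and $\Ct^j_t(w)\le w$ for smaller ones. Both parts are geometric, apart from the scales above $r$, which contribute a logarithm. This gives $\D^g_P\lesssim L+V^g$. It also bounds the left side of \eqref{eq:Dh} by
\[
C\bigl(L+\log K+V^h+K^{1-\gamma}(V^h)^\gamma\bigr),
\]
which is at most $K$ when $K$ is a large multiple of $L+V^h$. Hence $\D_P\lesssim L+H$, and Theorems \ref{thm:entropy} and \ref{thm:risk} give the upper bounds.

\emph{Step 3: lower bounds.}
Suppose a probability measure is carried by at most $CV$ cubes, and the squares of their masses sum to at most $C/V$. The cubes of mass at least $c/V$ carry half of the measure, so by Cauchy--Schwarz there are at least $cV$ of them.

A spread design has this property at each scale $t\le r$, with $V=V_d(t)$. We check that some linear image has it with $V=V_k(t)$. The bound on the number of cubes follows from the cover in Step 1. If $m=k$, the bound on the squares follows from the density assumption. If $m\ne k$, apply \eqref{eq:energy} with $\nu=P$. Its right side is at most
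\[
C\sum_{t\le\ell\le r}\frac{(t/\ell)^k}{V_d(\ell)}\le\frac C{V_k(t)},
\]
because the terms of this dyadic sum are geometric on each side of $\ell=\tau$.

At a dyadic scale comparable to $t_*$, Lemma \ref{lem:bumps} now gives hypercubes of radius $c\delta$ and dimensions at least $cV^g$ and $cV^h$. When $z<1$, constant functions serve instead. Constant functions also give entropy at least $cL$ and risk at least $c/n$. Lemma \ref{lem:assouad}, applied at $\delta$ and at $\delta_*$, completes the proof. \qed

\paragraph{Proof of Corollary \ref{cor:atlas}.}
Each nonzero measure $\rho_jP$, once normalized, is thin with $m=k$. So $\F_K$ is a $\delta$-net for all of them when $K=\lceil C(L+H(\delta))\rceil$. By convexity,
\[
\Bigl\lVert\sum_j\rho_j(f_j-\tilde f_j)\Bigr\rVert^2_{L^2(P)}\le\sum_j\int(f_j-\tilde f_j)^2\rho_j\,dP\le\delta^2
\]
for suitable $\tilde f_j\in\F_K$. Lemma \ref{lem:oracle}, applied to the family $\{\sum_j\rho_j\tilde f_j\}$, bounds the risk by $C(\delta^2+(JK+\log(2/\eta))/n)$. Take $\delta^2$ to be the sum of $1/n$ and the last three terms of the claimed bound. If this exceeds $1$, the claim is trivial. \qed

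\section{Details for Theorem \ref{thm:proj}}\label{app:proj}

Divide all lengths by $r$, and put $\kappa=\bar\kappa r\le1/10$ and $\vartheta=\tau/r\le1$. In one chart the graph function now satisfies $\norm\psi_{C^{s_h+1}(B(0,1))}\le\kappa$. The outer function $G(u)=g_j(ru)$ is $Cr$-Lipschitz. Write
\[
a_1=r\kappa\vartheta=\bar\kappa r\tau,\qquad a_2=r\kappa^2=\bar\kappa^2r^3 .
\]

\paragraph{Step 1: stability of the chart coordinate.}
Write $x=(x',x'')\in\R^k\times\R^{d-k}$. The vector $x-\varphi(u)$ is normal to the graph at $\varphi(u)$ exactly when
\begin{equation}\label{eq:foot}
u=x'+D\psi(u)^\top\bigl(x''-\psi(u)\bigr).
\end{equation}
Suppose $|x'|\le3/4$ and $|x''|\le2$. Then the right side of \eqref{eq:foot} maps the closed unit ball into itself, with Lipschitz constant at most $\kappa(2+\kappa)+\kappa^2<1/2$. So \eqref{eq:foot} has a unique solution $u_\psi(x)$, and this solution is $C$-Lipschitz in $x$. A point $x$ as in Definition \ref{def:proj} has $|x'|\le0.6$ and $|x''|\le1.1$. Its coordinate is $u=u_\psi(x)$, and $|x''-\psi(u)|\le\vartheta$.

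Let $\tilde\psi$ be another admissible graph function. At this $u$, the right sides of \eqref{eq:foot} for $\tilde\psi$ and $\psi$ differ by
\[
(D\tilde\psi-D\psi)(u)^\top(x''-\psi(u))+D\tilde\psi(u)^\top(\psi-\tilde\psi)(u).
\]
The contraction property therefore gives
\begin{equation}\label{eq:stab}
|u_{\tilde\psi}(x)-u_\psi(x)|\le2\vartheta\norm{D\psi-D\tilde\psi}_\infty+2\kappa\norm{\psi-\tilde\psi}_\infty .
\end{equation}
For $\tilde\psi=0$, equation \eqref{eq:foot} gives directly $|u_0(x)-u_\psi(x)|\le\kappa\vartheta$.

\paragraph{Step 2: nets.}
By the Kolmogorov--Tikhomirov theorem \cite{KT}, for $t\le1$ any subset of the unit ball of $C^s(B(0,1))$ has an internal sup-norm $t^s$-net of log-cardinality at most $Ct^{-k}$. Fix $t_1,t_2\in(0,1]$.

The function $G$ is a bounded polynomial plus a remainder of $C^{s_g}$ norm at most $Cr^{s_g}$. It can therefore be approximated within $C(1/n+r^{s_g}t_1^{s_g})$ from a set of log-cardinality $C(\log n+t_1^{-k})$.

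The graph functions have a net of log-cardinality $Ct_2^{-k}$ with $\norm{\psi-\tilde\psi}_\infty\le\kappa t_2^{s_h+1}$. The interpolation inequality $\norm{DF}_\infty\le C\norm F_\infty^{1-1/s}\norm F_{C^s}^{1/s}$, with $s=s_h+1$, then gives $\norm{D\psi-D\tilde\psi}_\infty\le C\kappa t_2^{s_h}$.

If $\rho_jP\ne0$, the origin of the chart lies within bounded distance of the support of $\rho_j$. So the rigid motion can be approximated within $1/(10n)$ on that support, from a set of log-cardinality $C\log n$.

A local candidate is $\tilde G\circ u_{\tilde\psi}$, written in the approximate coordinates and set to zero where it is undefined. By \eqref{eq:stab}, some candidate is within
\[
C\bigl(1/n+r^{s_g}t_1^{s_g}+a_1t_2^{s_h}+a_2t_2^{s_h+1}\bigr)
\]
of $f^*$ at $\rho_jP$-almost every point. Alternatively we may use only $\tilde\psi=0$. Then the last two terms are replaced by $a_1$, and the cost $t_2^{-k}$ disappears.

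\paragraph{Step 3: the upper bound.}
Combine the local candidates with the weights $\rho_j$ and apply Lemma \ref{lem:oracle}. Apart from $(J\log n+\log(2/\eta))/n$, the risk is at most a constant times
\[
\inf_{t_1\le1}\Bigl(r^{2s_g}t_1^{2s_g}+\frac J{nt_1^k}\Bigr)
+\min\Bigl\{a_1^2,\ \inf_{t_2\le1}\Bigl(a_1^2t_2^{2s_h}+a_2^2t_2^{2s_h+2}+\frac J{nt_2^k}\Bigr)\Bigr\}.
\]
The quantities $a^2t^{2s}$ and $J/(nt^k)$ are equal at one scale, where their common value is $\Rt(a,s)$. In each infimum, take the smallest of $1$ and the balancing scales. The result is at most $C(\Rt_*+J/n)$, which proves (i).

\paragraph{Step 4: the lower bound.}
Center one chart in each of the $J$ balls. Fix a ball $U\subset B(0,1/4)$ whose closure avoids the origin, and a unit vector $e\in\R^{d-k}$. For $t\le1$, choose $\asymp t^{-k}$ points $u_i$ such that the balls $B(u_i,2c_1t)$ are disjoint and contained in $U$. Let $\phi_i$ be translates of a smooth bump at scale $t$, supported in these balls and equal to $1$ on $B(u_i,c_1t)$. Write $\langle u\rangle$ for the first coordinate of $u$.

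In each construction below there is one atom $x_i$ above each $u_i$ in each chart, with its own bit $\omega_i$. The design is uniform on these $K\asymp Jt^{-k}$ atoms and does not depend on $\omega$. The norm constraints hold when $c$ is small.

\emph{(a) The outer function.}
Take $\psi=0$, $x_i=(u_i,0)$ and $G=cr^{s_g}t^{s_g}\sum_i\omega_i\phi_i$. Switching $\omega_i$ changes $f^*(x_i)$ by $cr^{s_g}t^{s_g}$.

\emph{(b) Tilting.}
Take $G(u)=cr\langle u\rangle$, $x_i=(u_i,\vartheta e)$ and
\[
\psi(u)=\beta\sum_i\omega_i\langle u-u_i\rangle\phi_i(u)\,e,\qquad\beta=c\kappa t^{s_h}.
\]
Over $B(u_i,c_1t)$ the graph lies in a plane through $(u_i,0)$. Equation \eqref{eq:foot} is solved by
\[
u=u_i+\omega_i\frac{\beta\vartheta}{1+\beta^2}\,e_1,
\]
which belongs to that ball because $s_h\ge1$. The normal displacement is the distance from $x_i$ to the plane, so it is at most $\vartheta$. Switching $\omega_i$ changes $f^*(x_i)$ by an amount of order $r\beta\vartheta\asymp a_1t^{s_h}$.

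\emph{(c) Displacing.}
Keep $G(u)=cr\langle u\rangle$, and let $\beta=c\kappa$. Let $\psi_0$ be $\beta$ times a fixed smooth function that vanishes near the origin and equals $\langle u\rangle e$ on $U$. Take $x_i=(u_i,\psi_0(u_i))$ and
\[
\psi=\psi_0+\zeta\sum_i\omega_i\phi_i\,e,\qquad\zeta=\min(\vartheta,\,c\kappa t^{s_h+1}).
\]
Now \eqref{eq:foot} is solved by $u=u_i-\omega_i\beta\zeta(1+\beta^2)^{-1}e_1\in B(u_i,c_1t)$, and the normal displacement is at most $\zeta\le\vartheta$. Switching $\omega_i$ changes $f^*(x_i)$ by an amount of order $r\beta\zeta\asymp\min(a_1,a_2t^{s_h+1})$.

In each case $f^*(x_i)$ depends on $\omega_i$ alone, so the targets form a hypercube whose radius is the stated change. Taking $G$ constant on each chart gives, in addition, a $(J,c)$-hypercube. By Lemma \ref{lem:assouad}, the minimax risk is at least $cJ/n$. For every $t\le1$ it is also at least a constant times each of
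\[
\min\Bigl\{r^{2s_g}t^{2s_g},\frac J{nt^k}\Bigr\},\qquad
\min\Bigl\{a_1^2t^{2s_h},\frac J{nt^k}\Bigr\},\qquad
\min\Bigl\{a_1^2,\,a_2^2t^{2s_h+2},\frac J{nt^k}\Bigr\}.
\]
At the balancing scales these are the three terms of $\Rt_*$. If a balancing scale exceeds $1$, the corresponding term is at most $J/n$. This proves (ii). \qed

\end{document}
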